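# Label Forgetting in Informed Wide Neural Networks: Lifetime, Forgetting Curve and Population Risk

Claude

*Autonomous unpublished manuscript*

## Abstract

An informed neural network is trained on a weighted sum of a label-based risk and a knowledge-based risk. Yang and Ren (2022) describe the outcome through *effective labels*, a local compromise between the two supervisions. We ask how long this compromise lasts when knowledge samples are plentiful. For ReLU networks in the kernel regime on the $d$-sphere, with $n$ labels and fixed weights, it lasts until a training time of order $n^{1+1/d}$. Afterwards the network fits the labels but predicts the imperfect knowledge on new inputs.

For the square loss we compute the forgetting curve, which is a Mittag-Leffler function, and the population risk along it. Late in training, labels help or hurt according to whether their noise variance is below or above $2^{1+d/(d+1)}-1$ times the knowledge imperfectness. If knowledge enters through a differential operator of order $q<d/2$, the forgetting law holds with $d$ replaced by $d-2q$.

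## 1 Introduction

Labels are often scarce, whereas a physical model or a teacher network can be evaluated on any number of inputs. Informed learning uses both. It gives weight $1-\lambda$ to the risk on $n$ labeled samples and weight $\lambda$ to a knowledge-based risk on $n_g\gg n$ unlabeled samples. The labels are expected to correct the errors of the knowledge.

Yang and Ren (2022) formalize this expectation. They cover the input space by small *smooth sets* and define, on each set, an effective label that minimizes the weighted risk of its samples. Under a separability assumption, their convergence theorem places the network outputs near these labels. Their risk bounds then trade label imperfectness against knowledge imperfectness through $\lambda$.

The size of a smooth set is chosen by the analyst, but a network resolves finer and finer scales as it trains. Eventually it can fit a label on a tiny patch and follow the knowledge everywhere else. This raises our question: **how long does an effective label last, and by what law does it disappear?** We answer it in three parts, with $\gamma=d/(d+1)$ and training time $t$.

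**Lifetime (Theorems 4.1 and 4.4):** For strongly convex risks and fixed $\lambda$, the network is close to the effective label when $1\ll t\ll n^{1+1/d}$. When $t\gg n^{1+1/d}$, its squared distance to the pure knowledge model is of order exactly $n/t^\gamma$. A constant multiple of $n\log n$ knowledge samples suffices to see the transition. For one hidden layer, so does a width independent of $n_g$. No separability assumption is used.

**Forgetting curve (Theorems 4.2 and 5.2):** For the square loss, the share of the labels in the prediction follows
$$\Theta(t)=(1-\lambda)\,E_\gamma\!\big(-a_K(1-\lambda)t^\gamma/n\big),$$
where $E_\gamma$ is the Mittag-Leffler function and $a_K$ is explicit. The error is of order $\Theta(t)^2$, plus terms that are relatively small for large $t$.

**Population risk (Corollary 5.1):** We obtain the risk along this curve, a sharp noise threshold beyond which labels eventually hurt, and the optimal late-time value of the second hyper-weight $\beta$ of Yang and Ren.

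## 2 Related Work

**Informed machine learning.** The sharpest statistical results with imperfect knowledge concern tuned kernel ridge estimators (Doumèche et al., 2024; Doumèche, 2026; Gogolashvili, 2026). Brogat-Motte et al. (2026) treat finitely many unbiased knowledge samples. These bounds contain a variance term of the form (effective dimension)$/n$. Our Theorem 4.1(a) is of this familiar type, while our main results describe what happens once the effective dimension exceeds $n$. Doumèche et al. (2025) construct overfitting minimizing sequences for physics-informed risks. Jain et al. (2024) study optimal weights for surrogate data, and Yamamoto and Wainwright (2026) show that matching a teacher propagates its bias.

**Weights in over-parameterized training.** Byrd and Lipton (2019) observed that sample weights lose their effect during training. Zhai et al. (2023) proved that the limit of a wide network does not depend on them, and Zhao and Thrampoulidis (2026) analyze their early benefit in an unconstrained-features model. Sedova et al. (2026) fit empirical laws for a scarce dataset mixed with an abundant one. To our knowledge, neither the lifetime nor the decay law was previously known for a nonparametric model.

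**Spikes.** Labels degenerate into spikes in Laplacian semi-supervised learning (Nadler et al., 2009; Calder et al., 2023), a static analogue of our phenomenon. Our bump construction comes from the inconsistency proofs of Rakhlin and Zhai (2019) and Buchholz (2022). Two classical ideas also guided the proof. Sparse obstacles act through the sum of their capacities (Rauch and Taylor, 1975), and a regularly varying resolvent produces Mittag-Leffler functions (Darling and Kac, 1957).

## 3 Informed Neural Network

**Notations:** Inputs lie on the unit sphere $\mathbb S^d\subset\mathbb R^{d+1}$, $d\ge2$, with uniform distribution $P$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(P)$, and $|\cdot|$ for the Euclidean norm. Constants $c,C>0$, and those in $O(\cdot)$ and $\asymp$, may depend on $d,K,B,\rho,Q_{\rm K},q$ defined below. They never depend on $n,n_g,\lambda,t$ or the width.

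### 3.1 Preliminaries of Wide Networks

An infinitely wide network with zero initial output follows gradient flow in the reproducing kernel Hilbert space $\mathcal H$ of its neural tangent kernel $K$ (Jacot et al., 2018). Write $K_x=K(\cdot,x)$.

**Assumption 1 (Kernel).** $K$ is a continuous function of $x^\top x'$ with $K(x,x)\le1$. Its eigenvalue $\mu^{(k)}$ on spherical harmonics of degree $k$ is positive for every $k$. Moreover, $k^{d+1}\mu^{(k)}$ tends to $c_+>0$ along even $k$ and to $c_->0$ along odd $k$.

This holds for the normalized tangent kernel of a fully connected ReLU network with at least two hidden layers. See Bietti and Bach (2021, Corollary 3) for the asymptotics and Chen and Xu (2021) for positivity. The assumption makes $\mathcal H$ the Sobolev space $H^{(d+1)/2}(\mathbb S^d)$, with an equivalent norm.

### 3.2 Integration of Knowledge

**Assumption 2 (Data and risks).** The labeled set $S_z=\{(x_i,z_i)\}_{i\le n}$ is i.i.d., with $x_i\sim P$ and $|z_i|\le B$. The set $S_g$ consists of $n_g$ further independent inputs from $P$. The true label $y(x)=\mathbb E[z\mid x]$ and the knowledge model $g$ have $\mathcal H$-norm at most $B$, and $g\ne y$. The risks $r(a,z)$ and $r_{\rm K}(a,z)$ have continuous second derivatives in $a$, lying in $[\rho,1]$ with $\rho>0$, and attain their minimum $0$ at $a=z$.

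The *knowledge imperfectness* is $Q_{\rm K}=\|g-y\|^2$, and the label noise is $\sigma^2=\mathbb E(z-y(x))^2$. The *square loss* means $r=r_{\rm K}=\frac12(a-z)^2$.

Let $P_g$ be the empirical measure of $S_g$, with $P_g=P$ if $n_g=\infty$. For $\lambda\in(0,1)$, the informed risk is
$$\hat R_{\rm I}(h)=\frac{1-\lambda}{n}\sum_{i=1}^n r(h(x_i),z_i)+\lambda\int r_{\rm K}(h,g)\,dP_g .$$
We study the flow in $\mathcal H$
$$\dot h_t=-\nabla F(h_t),\qquad h_0=0,\qquad F=\hat R_{\rm I}/\lambda. \tag{1}$$
Thus $T$ gradient steps of size $\eta$ on $\hat R_{\rm I}$ correspond to time $t=\lambda\eta T$. Put $\kappa=(1-\lambda)/\lambda$.

**Definition 1 (Effective label).** The effective label at $x$ is
$$y_{\rm eff}(x)=\arg\min_a\big\{(1-\lambda)\mathbb E[r(a,z)\mid x]+\lambda r_{\rm K}(a,g(x))\big\}.$$

This is the population version of Definition 2 of Yang and Ren. For the square loss it equals $(1-\lambda)y+\lambda g$.

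**Definition 2 (Label share).** The label share is $\theta(t)=\mathbb E\langle h_t-g,\,y-g\rangle/Q_{\rm K}$.

It measures the fraction of the knowledge error that the labels have corrected. A network equal to the square-loss effective label has share $1-\lambda$.

## 4 Effects of Training Time

### 4.1 Lifetime

Define
$$t_*=\Big(\frac{n}{1-\lambda}\Big)^{1/\gamma}.$$
The first theorem describes both sides of $t_*$. All proofs are deferred to the appendix.

**Theorem 4.1.** *Let $t\ge1$ and $n\le n_g\le\infty$. There is an event $\Omega_t$, determined by $S_g$ and of probability at least $1-Ct^\gamma e^{-cn_g/t^\gamma}$, with the following properties.*

*(a) If $y_{\rm eff}\in\mathcal H$, then*
$$\mathbb E\big[\|h_t-y_{\rm eff}\|^2\mathbf 1_{\Omega_t}\big]\le C\Big(\frac{\|y_{\rm eff}\|_{\mathcal H}^2}{t}+\frac{\kappa^2t^\gamma}{n}\Big).$$

*(b) If $t\ge Ct_*$, then on $\Omega_t$*
$$\mathbb E\big[\|h_t-g\|^2\mid S_g\big]\asymp\frac{n}{t^\gamma},\qquad \mathbb E\Big[\frac1n\sum_i(h_t(x_i)-z_i)^2\,\Big|\,S_g\Big]\le\frac{Cn}{\kappa t^\gamma}.$$

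**Remark 1.** In (b) the labels are fitted while their influence on new inputs vanishes, so the training loss gives no warning. The population risk approaches $Q_{\rm K}$ even if the labels are noiseless and carry 99% of the weight.

### 4.2 Forgetting Curve

Let $E_\gamma(u)=\sum_{k\ge0}u^k/\Gamma(1+\gamma k)$. We use three standard facts (Gorenflo et al., 2014):

- $E_\gamma(-u)$ is positive and decreasing for $u\ge0$.
- $E_\gamma(-u)\sim1/(\Gamma(1-\gamma)u)$ as $u\to\infty$.
- The Laplace transform of $t\mapsto E_\gamma(-ct^\gamma)$ is $p^{\gamma-1}/(p^\gamma+c)$.

**Definition 3 (Forgetting curve).** With $a_K=\dfrac{\pi\gamma}{\sin\pi\gamma}\cdot\dfrac{c_+^\gamma+c_-^\gamma}{d!}$, set
$$\Theta(t)=(1-\lambda)E_\gamma\big(-a_K(t/t_*)^\gamma\big),\qquad \Lambda(t)=\Theta(2t)-\frac{\Theta(t)^2}{1-\lambda}.$$

In particular, $\Theta(t)\asymp\min\{1-\lambda,\,nt^{-\gamma}\}$.

**Theorem 4.2.** *Take the square loss and $n_g=\infty$. Let $t\ge1$, and assume that $\lambda\ge1/2$ or $t^\gamma\ge n$. For every $\varphi$ with $\|\varphi\|_{\mathcal H}\le2B$,*
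$$\mathbb E\langle h_t-g,\varphi\rangle=\Theta(t)\langle y-g,\varphi\rangle+O({\rm err}), \tag{2}$$
$$\mathbb E\|h_t-g\|^2=\Lambda(t)\,(Q_{\rm K}+\sigma^2)+O({\rm err}). \tag{3}$$
*Here*
$${\rm err}=\Theta(t)^2+\varepsilon(t)\Theta(t)+\sqrt{\Theta(t)/t}+1/t,$$
*where $\varepsilon(t)$ depends only on the kernel and tends to $0$ as $t\to\infty$. The constants do not depend on $Q_{\rm K}$.*

**Corollary 4.3.** *For the square loss and $n_g=\infty$, for all $n$, all $\lambda$ and all $t\ge C/(1-\lambda)$,*
$$\theta(t)\asymp\min\{1-\lambda,\,nt^{-\gamma}\}.$$

**Remark 2.** We have ${\rm err}=o(\Theta)$ whenever $\Theta\to0$ and $(1-\lambda)t\to\infty$. This has two consequences.

- **Small label weight.** If $\lambda\to1$ and $(1-\lambda)t\to\infty$, then $\theta/\Theta\to1$ uniformly in $n$. This covers the whole transition.
- **Fixed label weight.** We have $\theta/\Theta\to1$ for $t\gg t_*$, and also for $1\ll t\ll t_*$ by Theorem 4.1(a). In the window $t\asymp t_*$ we determine $\theta$ only up to constants.

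### 4.3 Finite Width

Let $\tilde x=(x,1)/\sqrt2$, let $m$ be even, and consider
$$h_{W}(x)=m^{-1/2}\sum_{j=1}^m v_j\max\{w_j^\top\tilde x,0\}.$$
For $j\le m/2$, initialize $w_j=w_{j+m/2}$ as independent standard Gaussian vectors and fix $v_j=-v_{j+m/2}=1$. Only the $w_j$ are trained.

The tangent kernel is $K=u(\pi-\arccos u)/(2\pi)$ with $u=(1+x^\top x')/2$. Its Taylor coefficients in $x^\top x'$ are all positive, so all its eigenvalues are positive. It has a square-root singularity at $x^\top x'=1$ and is analytic at $-1$, so Bietti and Bach (2021, Theorem 1) give the rest of Assumption 1.

**Theorem 4.4.** *Run $T$ steps of gradient descent on $\hat R_{\rm I}(h_W)$ with step $\eta\le1$, and let $\tau=\eta T\ge1$. With probability at least $1-\delta$ over the initialization, simultaneously for all finite datasets,*
$$\|h_{W^{(T)}}-h_{\lambda\tau}\|_\infty\le C\Big(\eta\tau+\frac{\tau^3+\tau^2\sqrt{\log(2/\delta)}}{\sqrt m}\Big),$$
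*provided the right side is at most $1$. Moreover, at time $\lambda\tau$ the flows for finite and infinite $n_g$ differ in $\mathcal H$-norm by at most $B\tau/\sqrt{n_g}$ in root mean square.*

**Remark 3.** The preceding results therefore hold for this finite network to any prescribed accuracy. The required width depends neither on $n_g$ nor on the distances between samples. We have not optimized it.

## 5 Generalized Training Objectives

### 5.1 A Second Hyper-Weight

Yang and Ren also weight knowledge near the labeled inputs separately. In their infinite-width form, this replaces $r(h(x_i),z_i)$ by
$$(1-\beta)\,r(h(x_i),z_i)+\beta\, r_{\rm K}(h(x_i),g(x_i)),\qquad\beta\in[0,1].$$

**Corollary 5.1 (Population risk).** *Under the hypotheses of Theorem 4.2, training on this objective gives*
$$\mathbb E\|h_t-y\|^2=Q_{\rm K}-2(1-\beta)\Theta(t)Q_{\rm K}+(1-\beta)^2\Lambda(t)(Q_{\rm K}+\sigma^2)+O({\rm err}).$$
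*For every fixed $n$, $\lambda$ and $\beta$,*
$$\lim_{t\to\infty}t^\gamma\big(\mathbb E\|h_t-y\|^2-Q_{\rm K}\big)=\frac{n(1-\beta)}{a_K\Gamma(1-\gamma)}\Big[2^{-\gamma}(1-\beta)(Q_{\rm K}+\sigma^2)-2Q_{\rm K}\Big]. \tag{4}$$

**Remark 4.** The limit (4) does not involve $\lambda$, and the architecture enters only through the factor $a_K$.

- **Noise threshold.** For $\beta=0$, the limit is positive exactly when $\sigma^2>(2^{1+\gamma}-1)Q_{\rm K}$. In that case, for large $n$, the risk leaves a plateau near $\lambda^2Q_{\rm K}$, overshoots $Q_{\rm K}$, and descends again to $Q_{\rm K}$.
- **Choice of $\beta$.** The limit is minimized at
$$1-\beta=\min\Big\{1,\ \frac{2^\gamma Q_{\rm K}}{Q_{\rm K}+\sigma^2}\Big\}.$$
The empirical knowledge-regularized label imperfectness of Yang and Ren has mean proportional to $(1-\beta)^2\sigma^2+\beta^2Q_{\rm K}$. Minimizing it gives $1-\beta=Q_{\rm K}/(Q_{\rm K}+\sigma^2)$. Late in training, labels should thus receive $2^\gamma$ times that weight, capped at $1$.

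### 5.2 Differential Knowledge

Physical knowledge usually constrains derivatives. Let $\mathcal D=(1-\nabla^2)^{q/2}$, where $\nabla^2$ is the Laplacian on the sphere, and write $\langle u,v\rangle_{\mathcal D}=\langle\mathcal Du,\mathcal Dv\rangle$. Keep the square loss on labels, and use the knowledge-based risk $\frac12\|h-g\|_{\mathcal D}^2$ in (1).

**Theorem 5.2.** *Let $0\le q<d/2$, and redefine*
$$\gamma=\frac{d-2q}{d-2q+1},\qquad a_K=\frac{\pi\gamma}{\sin\pi\gamma}\cdot\frac{c_+^\gamma+c_-^\gamma}{(d-2q)(d-1)!}.$$
*Then Theorem 4.2 and Corollary 4.3 hold with $\langle\cdot,\cdot\rangle_{\mathcal D}$ and $\|\cdot\|_{\mathcal D}$ on the left sides of (2) and (3) and in Definition 2. The function $\varepsilon$ now also depends on $q$.*

**Remark 5.** The lifetime becomes $n^{1+1/(d-2q)}$ for fixed $\lambda$. Forgetting fails for $d/2<q\le(d+1)/2$. Indeed, if some $z_i\ne g(x_i)$, then $\nabla F(g)\ne0$, so $\limsup F(h_t)<F(g)$ by (8) below. Since $h_t$ is bounded in $H^q$, convergence to $g$ in $L^2$ would be uniform. This would force $\liminf F(h_t)\ge F(g)$, a contradiction.

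## 6 Further Discussions

**Relation to smooth sets.** Theorem 4.2 of Yang and Ren takes smooth sets of radius $\phi\le(\sqrt\epsilon/n)^{1/b}$ in input dimension $b$, and about $\phi^{-1-2b}$ steps. This exceeds $n^2$, which in our model is past the lifetime. There the risk is close to $Q_{\rm K}$, rather than to a $\lambda$-weighted combination of imperfectnesses. There is no formal conflict, since their bound assumes separability and includes a complexity term that grows with the width.

**Weights are replaced by counts.** For finite $n_g$ and the square loss, $h_t$ converges to the minimum-norm interpolant $h_\infty$. Given the pooled inputs, each is labeled with probability $n/(n+n_g)$. By linearity,
$$\mathbb Eh_\infty=\mathbb E\,\Pi\Big[g+\frac{n}{n+n_g}(y-g)\Big],$$
where $\Pi$ is kernel interpolation at the pooled inputs (integrability follows from Lemma A.2). The curve $nt^{-\gamma}$ reaches this level at $t^\gamma\asymp n_g$. Up to a logarithm, this is also where the range of Theorem 4.1 ends.

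**Limitations.** We treat uniform inputs in the kernel regime. The exact curve requires the square loss, and the finite-width estimate is proved only for one hidden layer and pointwise knowledge. The order $q=d/2$ and the exact constant in the window of Remark 2 remain open.

## 7 Conclusion

With abundant knowledge samples, the effective label describes a temporary phase of training. We determined its duration, the Mittag-Leffler law of its decay, and the resulting population risk. No fixed $\lambda\in(0,1)$ or $\beta$ prevents the decay. To keep the benefit of labels under these objectives, one must stop before $t_*$ or limit the number of knowledge samples.

# Appendix

## A Notations, Key Lemmas and Proofs of Main Results

### A.1 Further Notations

We work with any $q\in[0,d/2)$ and the $\gamma,a_K$ of Theorem 5.2. Pointwise knowledge is the case $q=0$. Put
$$\omega=\kappa/n,\qquad \Delta_i=z_i-g(x_i),\qquad b_t=\min\{\kappa,\,nt^{-\gamma}\}.$$
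The hypothesis of Theorem 4.2 says that $b_t\le1$, and in that case $b_t\asymp\Theta(t)$.

Let $(Y_j)$ be a real orthonormal basis of spherical harmonics. If $Y_j$ has degree $k$, set $\mu_j=\mu^{(k)}$ and $\nu_j=(1+k(k+d-1))^q\mu_j\ge\mu_j$. The operator $\Sigma$ on $\mathcal H$ defined by $\langle u,\Sigma v\rangle_{\mathcal H}=\langle u,v\rangle_{\mathcal D}$ has eigenvalues $\nu_j$.

For $p$ in the sector $\mathcal S=\{p\ne0:|\arg p|\le3\pi/4\}$, define
$$G_p(x,x')=\big[(p+\Sigma)^{-1}K_{x'}\big](x)=\sum_j\frac{\mu_j}{p+\nu_j}Y_j(x)Y_j(x'),\qquad \mathcal N(p)=\sum_j\frac{\mu_j}{p+\nu_j}.$$
The addition formula gives $G_p(x,x)=\mathcal N(p)$. Let $\mathbf G_p=(G_p(x_i,x_j))_{i,j\le n}$ and $\mathbf M_p=\omega^{-1}I+\mathbf G_p$. The function $G_{1/t}$ is the reproducing kernel for the norm
$$\|u\|_{[t]}^2=\|u\|_{\mathcal D}^2+\|u\|_{\mathcal H}^2/t .$$

For the square loss with $n_g=\infty$, equip $H^q\oplus\mathbb R^n$ with the norm $\|(u,\xi)\|_\oplus^2=\|u\|_{\mathcal D}^2+\omega|\xi|^2$. Define $Ju=(u,(u(x_i))_i)$ for $u\in\mathcal H$, and $A=JJ^*$. Let $\mathbf R_t$ be the $n\times n$ block of $e^{-tA}$. Since $A$ is self-adjoint,
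$$\|e^{-tA/2}(0,\xi)\|_\oplus^2=\omega\,\xi^\top\mathbf R_t\xi. \tag{5}$$

### A.2 Key Lemmas

**Lemma A.1 (Effective dimension).** *For $t\ge1$ we have $\mathcal N(1/t)\asymp t^\gamma$. There is a nonincreasing function $\varepsilon(t)\to0$ such that $|\mathcal N(p)-a_Kp^{-\gamma}|\le\varepsilon(t)t^\gamma$ for all $p\in\mathcal S$ with $|p|\ge1/t$.*

**Lemma A.2 (Interpolation cost).** *Let $t\ge1$, $\ell=t^{\gamma-1}$ and $V_{ij}=\ell\,|x_i-x_j|^{-1}\mathbf 1\{|x_i-x_j|\le\ell\}$. Almost surely, for all $v\in\mathbb C^n$,*
$$v^*\mathbf G_{1/t}^{-1}v\le Ct^{-\gamma}\sum_i|v_i|^2\Big(1+\sum_{j\ne i}V_{ij}\Big).$$
*Moreover, $\mathbb E[V_{12}\mid x_1]\le Ct^{-\gamma}$.*

The next lemma is the main step. It shows that the labels act independently of one another, up to second order.

**Lemma A.3 (Decoupling).** *Let $(x_i,\xi_i)$ be i.i.d., with $x_i\sim P$ and real $|\xi_i|\le4B$. If $t\ge1$ and $b=b_t\le1$, then*
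$$\mathbb E\,\omega\,\xi^\top\mathbf R_t\xi=\Theta(t)\,\mathbb E\xi_1^2+O(b^2+\varepsilon(t)b), \tag{6}$$
$$\mathbb E\,\omega|\mathbf R_t\xi|^2=\frac{\Theta(t)^2}{1-\lambda}\,\mathbb E\xi_1^2+O(b^2+\varepsilon(t)b). \tag{7}$$

The three lemmas are proved in Appendix B.

### A.3 Proof of Theorem 4.1

For $f\in\mathcal H$, convexity gives $\frac{d}{dt}\frac12\|h_t-f\|_{\mathcal H}^2\le F(f)-F(h_t)$. Since $F(h_t)$ is nonincreasing, integration yields the standard inequality
$$F(h_t)+\frac{\|h_t-f\|_{\mathcal H}^2}{2t}\le F(f)+\frac{\|f\|_{\mathcal H}^2}{2t}. \tag{8}$$

**The event.** Let $\Omega_t$ be the event that, for all $u\in\mathcal H$,
$$\tfrac12\|u\|_{[t]}^2\le\|u\|_{L^2(P_g)}^2+\|u\|_{\mathcal H}^2/t\le\tfrac32\|u\|_{[t]}^2 .$$
We use the operator Bernstein inequality (Tropp, 2015, Theorem 7.7.1; see Minsker, 2017, for Hilbert spaces). If $X_j$ are independent, centered and self-adjoint, with $\|X_j\|\le L$ and $\sum\mathbb EX_j^2\preceq V$, then for $u\ge\|V\|^{1/2}+L/3$,
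$$\mathbb P\Big(\Big\|\sum X_j\Big\|>u\Big)\le C\,\frac{{\rm tr}\,V}{\|V\|}\exp\Big(-\frac{u^2/2}{\|V\|+Lu/3}\Big).$$
Here the norms are operator norms.

For $x\in S_g$ let $\phi_x=(\Sigma+1/t)^{-1/2}K_x$, whose squared $\mathcal H$-norm is $\mathcal N(1/t)$. Apply the inequality to the centered operators $\phi_x\otimes\phi_x/n_g$, with $L=\mathcal N(1/t)/n_g$, $V=L\Sigma(\Sigma+1/t)^{-1}$ and $u=1/2$. Since ${\rm tr}\,V/\|V\|\le Ct^\gamma$, this gives the stated probability. If $n_g/t^\gamma$ is too small for the inequality to apply, the stated bound is trivial for large $C$.

**Proof of (a).** Primes denote derivatives in the first argument. By Definition 1, $|y_{\rm eff}|\le B$ and
$$r_{\rm K}'(y_{\rm eff},g)+\kappa\,\mathbb E[r'(y_{\rm eff},z)\mid x]=0.$$
Hence $|r'(y_{\rm eff},z)|\le2B$, $|r'_{\rm K}(y_{\rm eff},g)|\le2B\kappa$, and $\zeta=\nabla F(y_{\rm eff})$ has mean zero. By independence, $Z=\|(\Sigma+1/t)^{-1/2}\zeta\|_{\mathcal H}$ satisfies
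$$\mathbb EZ^2\le4B^2\kappa^2\mathcal N(1/t)\,(1/n+1/n_g).$$

Put $v=h_t-y_{\rm eff}$. Strong convexity gives $F(h_t)-F(y_{\rm eff})\ge\langle\zeta,v\rangle_{\mathcal H}+\frac\rho2\|v\|_{L^2(P_g)}^2$. Combining this with (8) for $f=y_{\rm eff}$, we get on $\Omega_t$
$$\frac\rho4\|v\|_{[t]}^2\le\frac{\|y_{\rm eff}\|_{\mathcal H}^2}{2t}+Z\|v\|_{[t]}.$$
Thus $\|v\|^2\le C(\|y_{\rm eff}\|_{\mathcal H}^2/t+Z^2)$, which proves (a).

**Proof of (b).** Fix $S_g$ in $\Omega_t$ and take expectations over $S_z$. We have $n\le t^\gamma$. Let $u$ be the interpolant of the values $\Delta_i$ with least $[t]$-norm. By Lemma A.2,
$$\mathbb E\|u\|_{[t]}^2=\mathbb E\,\Delta^\top\mathbf G_{1/t}^{-1}\Delta\le Cnt^{-\gamma}.$$
Apply (8) with $f=g+u$, which has zero label risk. The right side is at most $C\|u\|_{[t]}^2+B^2/t$. With $v=h_t-g$, strong convexity gives
$$\mathbb E\Big[\|v\|_{[t]}^2+\omega\sum_i(v(x_i)-\Delta_i)^2\Big]\le C_1nt^{-\gamma}. \tag{9}$$
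This proves both upper bounds.

For the lower bound, note that $\omega t^\gamma\ge(t/t_*)^\gamma$. If $t/t_*$ is large enough, (9) gives $\mathbb E\sum_i(v(x_i)-\Delta_i)^2\le nQ_{\rm K}/4$. Since $\mathbb E\Delta_1^2\ge Q_{\rm K}$, Cauchy–Schwarz yields
$$\mathbb E\sum_i\Delta_iv(x_i)\ge nQ_{\rm K}/2.$$
For $\delta\in(0,1]$, the reproducing property gives
$$\sum_i\Delta_iv(x_i)\le\|v\|_{[t/\delta]}\,(\Delta^\top\mathbf G_{\delta/t}\Delta)^{1/2}.$$
The integral operator of $G_{\delta/t}$ has norm at most $1$, so
$$\mathbb E\,\Delta^\top\mathbf G_{\delta/t}\Delta\le4B^2\big(n\mathcal N(\delta/t)+n^2\big)\le Cn(t/\delta)^\gamma .$$
By Cauchy–Schwarz again, $\mathbb E\|v\|_{[t/\delta]}^2\ge c\,\delta^\gamma nt^{-\gamma}$. As $\|v\|_{[t/\delta]}^2\le\|v\|^2+\delta\|v\|_{[t]}^2$, inequality (9) gives
$$\mathbb E\|v\|^2\ge(c\,\delta^\gamma-C_1\delta)\,nt^{-\gamma}.$$
Because $\gamma<1$, a small constant $\delta$ makes the bracket positive. ∎

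### A.4 Proof of Theorem 4.2, Corollary 4.3 and Theorem 5.2

Let $D=(0,\Delta)$. Then $F(h)=\frac12\|Jh-Jg-D\|_\oplus^2$, so
$$Jh_t-Jg-D=-e^{-tA}(D+Jg). \tag{10}$$
The first component of the left side is $h_t-g$. For $u\in\mathcal H$, the spectral theorem gives
$$\|e^{-tA/2}Ju\|_\oplus^2\le\sup_{a\ge0}ae^{-ta}\,\|u\|_{\mathcal H}^2\le\|u\|_{\mathcal H}^2/t. \tag{11}$$

**Proof of (2).** Let $\boldsymbol\varphi=(\varphi(x_i))_i$ and $\Phi=(0,\boldsymbol\varphi)$, so that $(\varphi,0)=J\varphi-\Phi$. Pairing this with (10),
$$\langle h_t-g,\varphi\rangle_{\mathcal D}=\big\langle e^{-tA/2}(D+Jg),\,e^{-tA/2}(\Phi-J\varphi)\big\rangle_\oplus. \tag{12}$$
By (5) and (6), $e^{-tA/2}D$ and $e^{-tA/2}\Phi$ have expected squared norm $O(b_t)$. With (11), the expectation of (12) is
$$\mathbb E\,\omega\,\boldsymbol\varphi^\top\mathbf R_t\Delta+O\big(\sqrt{b_t/t}+1/t\big).$$
Apply (6) to $\xi=\Delta+\boldsymbol\varphi$ and $\xi=\Delta-\boldsymbol\varphi$, and subtract. Since $\mathbb E[\Delta_1\varphi(x_1)]=\langle y-g,\varphi\rangle$, this proves (2).

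**Proof of (3).** Write $e^{-tA}D=(u_t,\mathbf R_t\Delta)$. Equation (5) at time $2t$ gives the exact identity
$$\|u_t\|_{\mathcal D}^2=\omega\,\Delta^\top\mathbf R_{2t}\Delta-\omega|\mathbf R_t\Delta|^2 .$$
By Lemma A.3, its expectation is $\Lambda(t)(Q_{\rm K}+\sigma^2)+O(b_t^2+\varepsilon(t)b_t)$, which is $O(b_t)$. By (10) and (11), $\|h_t-g+u_t\|_{\mathcal D}\le B/\sqrt t$. This proves (3).

**Proof of the corollary.** Take $\varphi=y-g$ and put $\Psi(t)=\mathbb E\|e^{-tA/2}\Phi\|_\oplus^2$. Given the inputs, $D$ has mean $\Phi$. Hence (11) and (12) give
$$Q_{\rm K}\theta(t)=\Psi(t)+O\big(\sqrt{\Psi(t)/t}+1/t\big). \tag{13}$$
The function $\Psi$ is nonincreasing. It is at most $C$ for $t\ge1$, because $\Phi=J\varphi-(\varphi,0)$.

By (6) there are constants $c_1\le1$ and $t_1$ such that $\Psi(t)\asymp b_t$ when $t\ge t_1$ and $b_t\le c_1$. If $t\ge t_1$ and $b_t>c_1$, choose $t'>t$ with $b_{t'}=c_1$. Then $\Psi(t)\ge\Psi(t')\ge c$. So for all $t\ge t_1$,
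$$\Psi(t)\asymp\min\{1,b_t\}\asymp\min\{1-\lambda,\,nt^{-\gamma}\}.$$
Finally, $t\Psi(t)\ge c\min\{(1-\lambda)t,\,t^{1-\gamma}\}$. For $t\ge C/(1-\lambda)$, the error in (13) is therefore at most $\Psi(t)/2$. ∎

### A.5 Proof of Corollary 5.1

Up to an additive constant, the objective is $\hat R_{\rm I}$ with labels $g(x_i)+(1-\beta)\Delta_i$. Apply Theorem 4.2 to these labels with $\varphi=y-g$, and use
$$\|h_t-y\|^2=Q_{\rm K}-2\langle h_t-g,y-g\rangle+\|h_t-g\|^2 .$$
As $t\to\infty$, we have $\Theta(t)\sim n/(a_K\Gamma(1-\gamma)t^\gamma)$, $\Lambda(t)\sim2^{-\gamma}\Theta(t)$ and ${\rm err}=o(t^{-\gamma})$. This gives (4). ∎

### A.6 Proof of Theorem 4.4

This is a lazy-training argument in the manner of Du et al. (2019) and Chizat et al. (2019). Write $\hat R_{\rm I}(h)=\sum_i\pi_ir_i(h(x_i))$ over all samples, with $\sum\pi_i=1$.

**The kernel dynamics.** On $\mathcal H$, $\hat R_{\rm I}$ is convex with $1$-Lipschitz gradient, so $\mathcal G={\rm Id}-\eta\nabla\hat R_{\rm I}$ is nonexpansive. Since $|r_i'|^2\le2r_i$, along the flow
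$$\sum_i\pi_i|r_i'|\le\big(2\hat R_{\rm I}(0)\big)^{1/2}\le B.$$
Hence $\bar h_k=h_{\lambda\eta k}$ satisfies $\|\bar h_{k+1}-\mathcal G\bar h_k\|_{\mathcal H}\le B\eta^2$.

**The initialization.** Slabs, and intersections of two half-spaces, have VC dimension at most $C$. With probability $1-\delta$, the fraction of initial weights in each such set is within $\epsilon_m=C\sqrt{\log(2/\delta)/m}$ of its Gaussian measure.

Let $L=(B+1)\tau/\sqrt m$. Suppose every neuron of $W$ and of $W'$ is within $L$ of its initial value. Only neurons with $|w_j^{(0)\top}\tilde x|\le L$ can change activation at $x$, and this slab has Gaussian measure at most $L$. Thus, for all $x,x'$,
$$|\langle\nabla h_W(x),\nabla h_{W'}(x')\rangle-K(x,x')|\le2L+3\epsilon_m. \tag{14}$$

**Induction.** Put $u_k=h_{W^{(k)}}$, so $u_0=0$. Assume $\|u_k-\bar h_k\|_\infty\le1$ for $k<k_0\le T$. Then $\sum_i\pi_i|r_i'(u_k(x_i))|\le B+1$, and no neuron moves by more than $L$ through step $k_0$. Integrating along each step and using (14),
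$$u_{k+1}=u_k-\eta\sum_i\pi_ir_i'(u_k(x_i))K_{x_i}+\eta\chi_k,\qquad\|\chi_k\|_\infty\le\bar\chi:=(B+1)(2L+3\epsilon_m).$$
The function $f_k=u_k-\eta\sum_{j<k}\chi_j$ lies in $\mathcal H$. It satisfies $\|f_k-u_k\|_\infty\le\tau\bar\chi$, and therefore $\|f_{k+1}-\mathcal Gf_k\|_{\mathcal H}\le\eta\tau\bar\chi$. Nonexpansiveness now gives
$$\|u_{k_0}-\bar h_{k_0}\|_\infty\le2\tau^2\bar\chi+B\eta\tau .$$
This is at most the stated bound, hence at most $1$, which closes the induction.

**Finite versus infinite $n_g$.** Gradients of convex functions are monotone. The distance between the two flows is therefore at most the integral, over a time $\tau$, of the norm of the difference of the two gradients $\nabla\hat R_{\rm I}$ along the $n_g=\infty$ flow. That flow is independent of $S_g$. The difference thus has mean square at most $\lambda^2\|r_{\rm K}'(h,g)\|^2/n_g\le B^2/n_g$. Minkowski's inequality finishes the proof. ∎

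## B Proofs of Lemmas in Appendix A

Throughout, $c_0=\cos(3\pi/8)$. For $p\in\mathcal S$ and $u\ge0$ we have $|p+u|\ge c_0(|p|+u)$.

### B.1 Proof of Lemma A.1

Let $N(u)=\sum_{j:\nu_j>u}\mu_j/\nu_j$. Degree $k$ has multiplicity asymptotic to $2k^{d-1}/(d-1)!$. On that degree, $\nu_j\sim c_\pm k^{2q-d-1}$ and $\mu_j/\nu_j\sim k^{-2q}$. Summing over each parity gives
$$u^\gamma N(u)\to a_0:=\frac{c_+^\gamma+c_-^\gamma}{(d-2q)(d-1)!}\qquad(u\to0),$$
and $u^\gamma N(u)$ is bounded on $(0,\infty)$. We also have
$$\mathcal N(p)=\int_0^\infty\frac{pN(u)}{(p+u)^2}\,du,\qquad\int_0^\infty\frac{p\,u^{-\gamma}}{(p+u)^2}\,du=\frac{\pi\gamma}{\sin\pi\gamma}\,p^{-\gamma}.$$
Substituting $u=|p|v$,
$$|p|^\gamma\,|\mathcal N(p)-a_Kp^{-\gamma}|\le c_0^{-2}\int_0^\infty\big|(|p|v)^\gamma N(|p|v)-a_0\big|\,\frac{v^{-\gamma}\,dv}{(1+v)^2}.$$
The right side is bounded, and it tends to $0$ as $p\to0$ by dominated convergence. Both claims follow. ∎

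### B.2 Proof of Lemma A.2

It suffices to treat real $v$. Then $v^\top\mathbf G_{1/t}^{-1}v$ is the least value of $\|u\|_{[t]}^2$ subject to $u(x_i)=v_i$.

Let $\ell_i=\frac13\min\{\ell,\min_{j\ne i}|x_i-x_j|\}$. Fix a smooth $\psi$ with $\psi(0)=1$ that vanishes on $[1,\infty)$, and set $\psi_i(x)=\psi(|x-x_i|^2/\ell_i^2)$. The $\psi_i$ have disjoint supports, so $u=\sum v_i\psi_i$ interpolates $v$. We claim that, for each fixed $s\ge0$,
$$\|u\|_{H^s}^2\le C\sum_iv_i^2\|\psi_i\|_{H^s}^2\le C\sum_iv_i^2\,\ell_i^{\,d-2s}.$$

The second inequality follows by scaling for integer $s$, and by interpolation for other $s$. The first is immediate for integer $s$. For other $s$, use the Sobolev–Slobodeckij norm in a finite atlas. Functions $f_i$ with disjoint supports satisfy
$$\Big|\sum_i\big(f_i(x)-f_i(x')\big)\Big|^2\le2\sum_i|f_i(x)-f_i(x')|^2,$$
since at most two terms are nonzero. Applying this to the top-order derivatives proves the claim.

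Taking $s=q$ and $s=(d+1)/2$,
$$\|u\|_{[t]}^2\le C\sum_iv_i^2\Big(\ell^{d-2q}+\frac1{t\ell_i}\Big)=Ct^{-\gamma}\sum_iv_i^2\Big(1+\frac{\ell}{\ell_i}\Big).$$
Now $\ell/\ell_i\le3(1+\sum_{j\ne i}V_{ij})$, which gives the first assertion. Since $d\ge2$,
$$\mathbb E[V_{12}\mid x_1]\le C\ell\int_0^\ell u^{d-2}\,du\le C\ell^d\le Ct^{-\gamma}.\qquad∎$$

### B.3 Proof of Lemma A.3

**Step 1: a contour formula.** We have $(p+A)^{-1}=p^{-1}\big[I-J(p+J^*J)^{-1}J^*\big]$. The function $u=(p+J^*J)^{-1}J^*(0,\xi)$ solves
$$(p+\Sigma)u=\omega\sum_i(\xi_i-u(x_i))K_{x_i}.$$
Hence $(\xi_i-u(x_i))_i=(I+\omega\mathbf G_p)^{-1}\xi$, and the $n\times n$ block of $(p+A)^{-1}$ is $(p\omega)^{-1}\mathbf M_p^{-1}$.

Let $\mathcal C_t$ be the boundary of $\{p\in\mathcal S:|p|\ge1/t\}$, oriented from the lower ray to the upper ray. Then
$$\omega\mathbf R_t=\frac1{2\pi i}\int_{\mathcal C_t}e^{pt}\,\mathbf M_p^{-1}\,\frac{dp}{p}. \tag{15}$$
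From now on $p\in\mathcal C_t$ and $s=|p|t\ge1$. By scaling,
$$\int_{\mathcal C_t}|e^{pt}|\,s^3\,\frac{|dp|}{|p|}\le C. \tag{16}$$

**Step 2: sector bounds.** Let $\chi=\arg p$. For $\nu\ge0$, the argument of $1/(p+\nu)$ lies between $0$ and $-\chi$. Therefore
$${\rm Re}\,\frac{e^{i\chi/2}}{p+\nu}\ge\frac{c_0}{|p|+\nu},\qquad {\rm Re}\,e^{i\chi/2}\ge c_0.$$
It follows that ${\rm Re}\,(e^{i\chi/2}v^*\mathbf M_pv)\ge c_0\,v^*\mathbf M_{|p|}v$ for all $v\in\mathbb C^n$. Also $|p|+\nu\le s(1/t+\nu)$. Thus
$$\big\|\mathbf M_{|p|}^{1/2}\mathbf M_p^{-1}\mathbf M_{|p|}^{1/2}\big\|_{\rm op}\le c_0^{-1},\qquad\mathbf M_{|p|}\succeq s^{-1}\mathbf M_{1/t}. \tag{17}$$
Define
$$\alpha=\frac1{\omega^{-1}+n+\mathcal N(p)},\qquad\vartheta(p)=n\alpha=\Big(\frac1{1-\lambda}+\frac{\mathcal N(p)}n\Big)^{-1}.$$
The same sector estimate and Lemma A.1 give $|\vartheta(p)|\le Csb$.

**Step 3: an approximate solution.** We approximate $\mathbf M_p^{-1}\xi$ by $\alpha\xi$. The residual $e=\xi-\alpha\mathbf M_p\xi$ has first coordinate
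$$e_1=\alpha U,\qquad U=n\xi_1-\sum_{j\ge2}\zeta_j,\qquad\zeta_j=G_p(x_1,x_j)\xi_j .$$
We claim that
$$\mathbb E\,e^*\mathbf M_{1/t}^{-1}e\le Cs^2b^2. \tag{18}$$

The numbers $|\mu_j/(p+\nu_j)|$ are at most $1/c_0$, and their sum is at most $Ct^\gamma$. Consequently,
$$|\zeta_j|\le Ct^\gamma,\qquad\mathbb E[|\zeta_j|^2\mid x_1]\le Ct^\gamma,\qquad\mathbb E\big|\mathbb E[\zeta_j\mid x_1]\big|^2\le C.$$
The $\zeta_j$ are independent given $(x_1,\xi_1)$, so
$$\mathbb E|U|^2\le C(n^2+nt^\gamma),\qquad|\mathbb E\,\xi_1U|\le Cn. \tag{19}$$

*Case $b=\kappa\le nt^{-\gamma}$.* Use $\mathbf M_{1/t}^{-1}\preceq\omega I$. The left side of (18) is at most
$$\kappa|\alpha|^2\,\mathbb E|U|^2\le Cs^2b^2\,(\kappa+\kappa t^\gamma/n)\le Cs^2b^2.$$

*Case $b=nt^{-\gamma}$.* Now $n\le t^\gamma$, so $\mathbb E|U|^2\le Cnt^\gamma$. The variable $U+\zeta_2$ obeys the same bound and does not involve $(x_2,\xi_2)$. Hence
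$$\mathbb E\big[|U|^2V_{12}\big]\le2\,\mathbb E\big[(|U+\zeta_2|^2+|\zeta_2|^2)V_{12}\big]\le C(nt^\gamma+t^{2\gamma})\,t^{-\gamma}\le Ct^\gamma .$$
Use $\mathbf M_{1/t}^{-1}\preceq\mathbf G_{1/t}^{-1}$ and Lemma A.2. The left side of (18) is at most
$$Ct^{-\gamma}\,n|\alpha|^2\cdot nt^\gamma=C|\vartheta(p)|^2\le Cs^2b^2.$$
This proves (18).

**Step 4: the quadratic form.** We have $\mathbf M_p^{-1}\xi=\alpha\xi+\mathbf M_p^{-1}e$. Since $\mathbf M_p^\top=\mathbf M_p$,
$$\xi^\top\mathbf M_p^{-1}\xi=\alpha|\xi|^2+\alpha\,\xi^\top e+e^\top\mathbf M_p^{-1}e .$$
By (19), the middle term has expectation $n\alpha^2\,\mathbb E\,\xi_1U=O(s^2b^2)$. By (17), the last term is at most $Cs\,e^*\mathbf M_{1/t}^{-1}e$ in modulus. The same bound holds for $\omega^{-1}|\mathbf M_p^{-1}e|^2$, because $\omega^{-1}I\preceq\mathbf M_{|p|}$. With (18), we obtain
$$\big|\mathbb E\,\xi^\top\mathbf M_p^{-1}\xi-\vartheta(p)\,\mathbb E\xi_1^2\big|+\omega^{-1}\,\mathbb E\big|\mathbf M_p^{-1}\xi-\alpha\xi\big|^2\le Cs^3b^2. \tag{20}$$

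**Step 5: inversion.** Let
$$\vartheta_0(p)=\Big(\frac1{1-\lambda}+\frac{a_Kp^{-\gamma}}n\Big)^{-1}.$$
Then $\vartheta_0(p)/p$ is the Laplace transform of $\Theta$, so
$$\Theta(t)=\frac1{2\pi i}\int_{\mathcal C_t}e^{pt}\,\vartheta_0(p)\,\frac{dp}p.$$
Since $|\vartheta_0(p)|\le Csnt^{-\gamma}$, Lemma A.1 gives
$$|\vartheta-\vartheta_0|=|\vartheta|\,|\vartheta_0|\,\frac{|\mathcal N(p)-a_Kp^{-\gamma}|}{n}\le Cs^2b\,\varepsilon(t). \tag{21}$$
Inserting (20) and (21) into (15), and using (16), proves (6).

Put $a=\Theta(t)/\kappa\in[0,1]$. The same estimates and Minkowski's integral inequality give
$$\mathbb E\,\omega|\mathbf R_t\xi-a\xi|^2\le C\Big(b^2+\frac{b^2\varepsilon(t)^2}{\kappa}\Big)\le C\big(b^2+\varepsilon(t)b\big),$$
where we used $b\le\kappa$. Finally,
$$\omega|\mathbf R_t\xi|^2=\omega|\mathbf R_t\xi-a\xi|^2+2a\,\omega\,\xi^\top\mathbf R_t\xi-a^2\omega|\xi|^2 .$$
By (6), the expectation is $\Theta(t)^2\kappa^{-1}\mathbb E\xi_1^2+O(b^2+\varepsilon(t)b)$. Since $\kappa^{-1}=(1-\lambda)^{-1}-1$ and $\Theta(t)^2=O(b^2)$, this is (7). ∎
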